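# Approximating three-dimensional matching within a factor below 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization version of the axial 3-index assignment problem with weights in $\{0,1\}$, that is, maximum three-dimensional matching. Since 2013 the best known approximation ratio has been $4/3+\varepsilon$. We give a deterministic polynomial-time algorithm whose ratio is an absolute constant strictly below $4/3$. More generally, we obtain a constant ratio strictly below $(k+1)/3$ for unweighted $k$-set packing, for every fixed $k\ge 3$. The improvement is very small. The proof strengthens the inequality certified by a local optimum, using the supports of the clique inequalities of type I. Repeated local search then yields either a better solution or a good fractional point without large axes. Such a point can be combined with an optimum of the linear relaxation and rounded at a profit.

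*Keywords:* three-dimensional assignment; set packing; valid inequalities; local search; approximation algorithm

## 1. Introduction and Motivation

In the axial 3-index assignment problem (3AP), three disjoint $n$-sets $I,J,K$ must be partitioned into triples from $I\times J\times K$ of optimal total weight. Suppose that the weights are 0 or 1 and that we maximize. Let $E$ be the family of triples of weight 1, and let $R=I\cup J\cup K$. Disjoint triples can always be completed to an assignment, so the problem is:

$$\max\ \sum_{e\in E}x_e$$

$$\text{s.t.}\quad \sum_{e\ni v}x_e\le 1\qquad \forall v\in R, \tag{1.1}$$

$$x_e\in\{0,1\}\qquad \forall e\in E. \tag{1.2}$$

This is maximum three-dimensional matching, whose decision version is on Karp's list of NP-complete problems [16]. When $E$ is any family of nonempty sets of size at most $k$, the same program describes unweighted *$k$-set packing*. A subfamily of pairwise disjoint sets is a *packing*, and $\nu$ denotes the largest size of a packing.

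Dokka and Spieksma [9] describe the facets of the 3AP in terms of *axes*, the sets of triples that share two given indices. A clique inequality of type I consists of the three axes through one triple, and their separation algorithm starts from the axes that carry large weight. One use they name for valid inequalities is judging the quality of heuristic solutions. We show that axes also lead to a better worst-case guarantee.

**Theorem 1.** *For every fixed $k\ge3$ there are a constant $\delta_k>0$ and a deterministic polynomial-time algorithm that, for every instance of unweighted $k$-set packing, finds a packing of size at least*

$$\Big(\frac{3}{k+1}+\delta_k\Big)\nu .$$

*In particular, maximum three-dimensional matching can be approximated within a constant factor strictly below $4/3$.*

The case $k=3$ also covers packing vertex-disjoint or edge-disjoint triangles in a graph. It further covers filling as many empty cells of a partial Latin square as possible, a packing form of the planar 3-index problem. The constant $\delta_k$ is extremely small and the degree of the polynomial is very large, so the result has no direct computational use.

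The argument has three steps. First, we show that if a locally optimal packing has only about $3\nu/(k+1)$ members, then its axes contain almost no member of an optimal packing (Section 3). We can therefore delete these axes and search again. After a constant number of repetitions, the average of the packings found has small weight on every axis. Second, we show that such a point can be moved a short distance towards any solution of the linear relaxation and then rounded, with a loss that is essentially quadratic in that distance (Section 4). Third, the gain from this move is linear in the distance, which gives Theorem 1 (Section 5). Section 2 collects the known tools.

### 1.1. Literature

The previous best guarantees for the unweighted problem with $k=3$ all come from local search. Hurkens and Schrijver [14] obtained the ratio $k/2+\varepsilon$ with exchanges of constant size. With exchanges of logarithmic size, and in quasi-polynomial time, Halldórsson [13] obtained $(k+2)/3$, and Cygan, Grandoni and Mastrolilli [8] obtained $(k+1)/3+\varepsilon$. Sviridenko and Ward [19] and Cygan [7], respectively, reached these two ratios in polynomial time by color coding.

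Fürer and Yu [11] gave a simpler algorithm with Cygan's ratio. They also showed that the locality gap remains $(k+1)/3$ for exchanges of size $O(|E|^{1/5})$. The ratio $4/3+\varepsilon$ is still reported as the best known for $k=3$ by Tong and Xu [20]. Approximating three-dimensional matching within $95/94$ is NP-hard [6].

For general weights and $k=3$, Wang, Yu and Yu [21] recently obtained $3/2+\varepsilon$, improving on [20]. A ratio of $(1/4+\varepsilon)k+O_\varepsilon(1)$ is given in [22]. For large $k$ this is better than Theorem 1, whose interest lies in small $k$. Chan and Lau [5] study the integrality gaps of linear and semidefinite relaxations.

Fractional packings with small weight on every pair of elements can be rounded almost without loss. This is the nibble method of Rödl [18], Frankl and Rödl [10], and Pippenger. See Kahn [15] for the fractional form and Grable [12] for a deterministic algorithm.

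Our proof builds on both lines of work. Its new parts are the additional term in inequality (3.3), the use of that term to produce a point without large axes, and a nibble whose first step is drawn from a different fractional solution.

### 1.2. Preliminaries

Throughout, $k\ge 3$ is fixed. By adding private elements to smaller sets, we may assume that each member of $E$ has exactly $k$ elements. We take $R=\bigcup E$ and call its elements *indices*.

For $x\in\mathbb R^E_{\ge0}$, $F\subseteq E$ and distinct $u,v\in R$, write

$$x(F)=\sum_{e\in F}x_e,\qquad |x|=x(E),\qquad x(v)=\sum_{e\ni v}x_e,\qquad x(u,v)=\sum_{e\ni u,v}x_e .$$

Let $P=\{x\ge 0: x(v)\le1\ \ \forall v\in R\}$, and let $P_I$ be the convex hull of the incidence vectors of packings.

The members of $E$ that contain two given indices form an *axis*. We call $x$ *$\eta$-flat* if $x(u,v)\le\eta$ for all $u\ne v$. For $c\in E$, put

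$$Q(c)=\{e\in E: |e\cap c|\ge2\}.$$

This is the union of the axes through $c$. For the 3AP, $x(Q(c))\le1$ is the clique inequality of type I [2], restricted to $E$.

Let $M$ be a packing. For $X\subseteq E$, let $M(X)$ be the set of members of $M$ that meet a member of $X$. A packing $X$ is an *improvement* of $M$ if $|X|>|M(X)|$. In that case $(M\setminus M(X))\cup X$ is a larger packing.

## 2. A review of known tools

We use two results without proof. The second is a special case of the Efron–Stein inequality.

**Fact 2.** ([1, 17]) *Given a finite set $R$ and a positive integer $s$, one can construct in time $2^{O(s)}|R|^{O(1)}$ a family of maps $R\to\{1,\dots,s\}$ such that every subset of $R$ with at most $s$ elements is mapped injectively by one of them.*

**Fact 3.** ([4]) *Let $Z$ be a function of independent 0/1 variables, of which the $i$-th equals 1 with probability $p_i$. If changing the $i$-th variable changes $Z$ by at most $d_i$, then $\operatorname{Var}Z\le\sum_i p_id_i^2$.*

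We also need a simple form of the local search of [7]. An improvement of $M$ is *$w$-local* if its members can be listed so that any two which meet a common member of $M$ are at most $w$ positions apart. For $E\neq\emptyset$, we call $M$ *$w$-stable* if it has no $w$-local improvement with at most

$$r=\big\lceil w\,\big(1+\log_{3/2}(3k|E|)\big)\big\rceil$$

members.

**Lemma 4.** *For fixed $w$, a $w$-stable packing can be found in deterministic polynomial time.*

*Proof.* Start with $M=\emptyset$. Since $M$ can be improved at most $|E|$ times, it suffices to find some improvement whenever $M$ is not $w$-stable.

Give a score to each sequence of pairwise disjoint members of $E$. Each member contributes 1, minus the number of members of $M$ that meet it but meet none of its $w$ immediate predecessors. If the sequence lists $X$, then its score is at most $|X|-|M(X)|$. Equality holds for a listing as in the definition of $w$-local.

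Take the maps of Fact 2 with $s=kr$, and view them as colorings of $R$. For each coloring, maximize the score over sequences whose indices all have distinct colors. The admissible next members and their contributions depend only on the set of colors used and on the last $w$ members. Hence this is a dynamic program with at most $2^{kr}(|E|+1)^w$ states, which is polynomial in $|E|$.

Every sequence with positive score is an improvement. If $M$ is not $w$-stable, then one of the colorings admits such a sequence. ■

## 3. Valid inequalities from local optima

### 3.1. A strengthened inequality

**Theorem 5.** *For every $\varepsilon>0$ there is an integer $w=w(k,\varepsilon)$ such that, for every $w$-stable packing $M$, the inequality*

$$3|x|+\sum_{c\in M}x(Q(c))\ \le\ (k+1+\varepsilon)\,|M| \tag{3.3}$$

*is valid for $P_I$.*

Without the sum, (3.3) is the guarantee of [7]. Our proof uses the peeling argument of [8], the reduction to minimum degree three of Berman and Fürer [3], and Cygan's way of growing a tree while avoiding distant overlaps [7]. We give it in full, because the additional term has to be followed through the count.

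### 3.2. Proof of Theorem 5

Put

$$q=\lceil 3/\varepsilon\rceil,\qquad C=k^{2q},\qquad D=qC^2 .$$

Choose an integer $b\ge2$ with $216\,D\,(2/3)^b\le1$, and let $w=6bq(C+1)$.

Let $M$ be $w$-stable and let $O$ be any packing. It suffices to prove (3.3) for the incidence vector of $O$. Form the bipartite graph with sides $M$ and $O$ in which intersecting sets are *neighbors*. A set that lies in both packings appears on both sides. All degrees are at most $k$.

#### 3.2.1. Peeling

We construct sets $Z_i\subseteq M$ and $O_i\subseteq O$, together with a bijection $a\mapsto o(a)$ from $Z_i$ to $O\setminus O_i$. Start with $Z_0=\emptyset$ and $O_0=O$.

At stage $i=0,\dots,q-1$, let $L_i$ consist of the members of $O_i$ with at most one neighbor outside $Z_i$. We show below that each of them has exactly one such neighbor, and that these neighbors are distinct. For each $o\in L_i$ with outside neighbor $a$, put $o(a)=o$. Add these neighbors to $Z_i$ to obtain $Z_{i+1}$, and put $O_{i+1}=O_i\setminus L_i$.

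Suppose that the construction has reached stage $i$. For $o\in O_i$, its *support* $S(o)$ is the smallest subset of $Z_i$ with two properties:

- it contains all neighbors of $o$ in $Z_i$;
- with each of its members $a$, it contains all neighbors of $o(a)$.

The neighbors of $o(a)$ other than $a$ were added at earlier stages than $a$. Hence every member of $S(o)$ is within distance $2q-1$ of $o$. It follows that $|S(o)|\le C$, and that each $a\in Z_i$ belongs to at most $C$ supports.

For $Y\subseteq O_i$, put $S(Y)=\bigcup_{o\in Y}S(o)$ and $Y^+=Y\cup\{o(a):a\in S(Y)\}$. Then

$$M(Y^+)=\big(M(Y)\setminus Z_i\big)\cup S(Y), \tag{3.4}$$

and therefore

$$|Y^+|-|M(Y^+)|=|Y|-|M(Y)\setminus Z_i| . \tag{3.5}$$

Suppose that a member of $L_i$ has no neighbor outside $Z_i$, or that two members have the same one. Then (3.5) gives an improvement with at most $2(C+1)\le w$ members. It is $w$-local in any order, which contradicts stability. So the construction is well defined.

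We have $\sum_{i<q}|L_i|=|Z_q|\le|M|$. Fix a stage $i<q$ with $|L_i|\le |M|/q$, and write

$$Z=Z_i,\qquad M'=M\setminus Z,\qquad O'=O_i .$$

From now on, supports refer to this stage. Let $n_j$ be the number of members of $O'$ with exactly $j$ neighbors in $M'$. Then

$$|O|=|O'|+|Z|,\qquad n_0=0,\qquad n_1\le |M|/q . \tag{3.6}$$

#### 3.2.2. Sets with two neighbors

**Lemma 6.** $n_2\le(1+1/q)\,|M'|$.

*Proof.* Suppose not. Form a multigraph on $M'$ in which each member of $O'$ with exactly two neighbors in $M'$ is an edge joining them. Among its subgraphs with more than $1+1/q$ times as many edges as vertices, choose one with the fewest vertices, and call it $\Gamma$.

This property is preserved when we delete a vertex of degree at most one, a component that is a cycle, or a path of $q$ vertices of degree two. So $\Gamma$ contains none of these.

Call the vertices of degree at least three *branch vertices*. The edges of $\Gamma$ split into *threads*. A thread is a path, possibly closed, whose two ends are at branch vertices and whose inner vertices have degree two. Each thread has at most $q$ edges.

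The support of a thread is the union of the supports of its edges. Two distinct threads *clash* if their supports intersect. A thread clashes with at most $qC^2=D$ others.

*Growing a tree.* Choose a branch vertex as the root, and declare it reached. We proceed in rounds $t=0,1,\dots$. Let $H_0$ be the set of thread ends at the root. For $t\ge1$, let $H_t$ be the set of thread ends at the vertices first reached in round $t-1$, omitting the ends of threads already accepted.

In round $t$, examine once each thread that has an end in $H_t$:

- If it clashes with a thread accepted in round $t-b$ or earlier, *reject* it.
- Otherwise *accept* it. If it leads to a vertex not yet reached, it is a *tree thread*, and that vertex becomes reached. If not, it is an *extra thread*.

Stop as soon as a second extra thread is accepted.

Put $h_t=|H_t|$, so that $h_0\ge3$. We claim that every round $t$ in which the process does not stop satisfies

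$$h_{t+1}\ge\begin{cases}\tfrac32\,h_t&\text{if it accepts no extra thread,}\\[2pt] \tfrac16\,h_t&\text{if it accepts the first extra thread.}\end{cases} \tag{3.7}$$

Assume this for all earlier rounds. The second case occurs at most once, so $h_j\le9(2/3)^{t-j}h_t$ for $j\le t$. Round $j$ accepts at most $h_j$ threads. Hence at most $27(2/3)^bh_t$ threads were accepted in round $t-b$ or earlier. The number of ends in $H_t$ that belong to rejected threads is therefore at most

$$2D\cdot27\,(2/3)^b\,h_t\le h_t/4 .$$

If round $t$ accepts no extra thread, each of the remaining ends leads to its own new branch vertex. That vertex contributes at least two ends to $H_{t+1}$, which proves the first case.

An extra thread has two ends, so it lowers this count by at most 4. If it is the first extra thread, then $h_t\ge h_0\ge3$, and so $h_{t+1}\ge\frac32h_t-4\ge h_t/6$. This proves (3.7).

It follows that $\frac13(3/2)^t\le h_t\le k|E|$ for every round $t$ that is started. Thus the process stops in a round $t^*\le\log_{3/2}(3k|E|)$.

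*Extracting an improvement.* Choose the two extra threads, and the tree threads on the paths from their four ends to the root. Let $Y\subseteq O'$ be the set of edges of the chosen threads. These edges form a connected subgraph of $\Gamma$ with one more edge than vertices. By (3.5), $Y^+$ is an improvement.

Let $Y_t\subseteq Y$ consist of the edges of the chosen threads accepted in round $t$. There are at most six such threads, so $|Y_t^+|\le 6q(C+1)$. List $Y^+=\bigcup_tY_t^+$ round by round, omitting repetitions. The list has at most $6q(C+1)(t^*+1)\le r$ members.

Suppose that members listed in rounds $s<t$ meet the same $a\in M$. By (3.4), there are two cases.

- **$a\in Z$.** Then a thread accepted in round $s$ clashes with one accepted in round $t$. Hence $t-s<b$.
- **$a\notin Z$.** Then $a$ is a branch vertex shared by threads accepted in rounds $s$ and $t$. All threads at $a$ have been examined by the end of the round after $a$ is reached, and a rejected thread is never accepted later. Hence $t-s\le1<b$.

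In both cases the two members are at most $6bq(C+1)=w$ positions apart. So $Y^+$ is $w$-local, which contradicts stability. ■

#### 3.2.3. Proving (3.3)

For $a\in M$, put $\sigma_a=|O\cap Q(a)|$. Each set counted by $\sigma_a$ uses at least two of the $k$ indices of $a$. Hence $a$ has at most $k-\sigma_a$ neighbors, and $\sigma_a\le\lfloor k/2\rfloor$.

Counting the adjacencies between $O'$ and $M'$ from both sides gives

$$3|O'|-2n_1-n_2\ \le\ k|M'|-\sum_{a\in M'}\sigma_a .$$

With (3.6) and Lemma 6, this yields

$$3|O'|+\sum_{a\in M'}\sigma_a\ \le\ (k+1)|M'|+\frac3q\,|M| . \tag{3.8}$$

Since $k\ge3$, we have $3+\lfloor k/2\rfloor\le k+1$, and so

$$3|Z|+\sum_{a\in Z}\sigma_a\ \le\ (k+1)|Z| . \tag{3.9}$$

Adding (3.8) and (3.9) gives (3.3) for the incidence vector of $O$. This completes the proof of Theorem 5. ■

## 4. Rounding points without large axes

In this section all vectors and parameters are rational. We prove the following.

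**Theorem 7.** *For every $\alpha\in(0,1)$ there is an $\eta=\eta(k,\alpha)>0$ with the following property. Given $x\in P$, an $\eta$-flat $y\in P$, and $\rho\in(0,\frac1{2k}]$, one can find in deterministic polynomial time a packing of size at least*

$$\rho(1-k\rho)\,|x|+(1-\rho-\alpha)\,|y| . \tag{4.10}$$

Only $y$ has to be flat. The point $x$ may have large axes, and it may lie far outside $P_I$.

### 4.1. A single step

**Lemma 8.** *Let $x,y\in P$, $\rho\in(0,\frac1{2k}]$, $\gamma\in(0,1]$ and $\lambda\in[0,1]$. Suppose that $y$ is $\eta$-flat with $\eta\le\gamma^2/(4k^3)$. In deterministic polynomial time one can find a packing $A$ in the support of $x$ and a point $y'\in P$ such that:*

*(i) $y'\le2y$, and $y'_e=0$ whenever $e$ meets a member of $A$;*

*(ii) $|A|+\lambda|y'|\ \ge\ \rho(1-k\rho)|x|+\lambda(1-\rho-\gamma)|y|$.*

*Proof.* We describe a random choice, and remove the randomness at the end.

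*The random choice.* Mark each $e\in E$ with probability $p_e=\rho x_e$. Also mark each singleton $\{v\}$ with the probability $p_{\{v\}}$ defined by

$$(1-p_{\{v\}})\prod_{e\in E:\,e\ni v}(1-p_e)=1-\rho .$$

All marks are independent. The product lies in $[1-\rho,1]$, so $0\le p_{\{v\}}\le\rho$. Letting $f$ range over the members of $E$ and the singletons, we get

$$\sum_{f\ni v}p_f\le2\rho\qquad\forall v\in R. \tag{4.11}$$

Let $A$ consist of the marked members of $E$ that meet no other marked member of $E$. Then $A$ is a packing, and the union bound gives $\mathbb E|A|\ge\rho(1-k\rho)|x|$.

An index *survives* if it lies in no marked set. This has probability exactly $1-\rho$. A member $e$ of $E$ survives if all its indices do. This has probability

$$s_e=\prod_{f:\,f\cap e\ne\emptyset}(1-p_f)\ \ge\ (1-\rho)^k .$$

Put $z_e=(1-\rho)y_e/s_e$ if $e$ survives, and $z_e=0$ otherwise. Then $\mathbb E|z|=(1-\rho)|y|$. Also $z\le2y$, because $(1-\rho)^{k-1}\ge\frac12$.

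*Restoring feasibility.* Fix an index $v$, and condition on its survival. The marks of the sets not containing $v$ remain independent, with unchanged probabilities. A member $e\ni v$ now survives with probability $s_e/(1-\rho)$, so the conditional mean of $z(v)$ is $y(v)$.

Changing the mark of a set $f\not\ni v$ changes $z(v)$ by at most $d_f=2\sum_{u\in f}y(u,v)$. By flatness, $d_f^2\le4k\eta\sum_{u\in f}y(u,v)$. By Fact 3 and (4.11), the conditional variance of $z(v)$ is at most

$$4k\eta\cdot2\rho\sum_{u\ne v}y(u,v)=8k\rho\eta\,(k-1)\,y(v)\ \le\ 4k\eta\,y(v). \tag{4.12}$$

Let $\zeta=\gamma/(2k)$, so that $k\eta\le\zeta^2$. Define

$$U_v=\zeta\,y(v)+\frac{(z(v)-y(v))^2}{4\zeta}$$

if $v$ survives, and $U_v=0$ otherwise. By (4.12), $\mathbb E\,U_v\le2\zeta\,y(v)$. Hence $\mathbb E\sum_vU_v\le2k\zeta|y|=\gamma|y|$.

For $m\in[0,1]$ and any real $t$,

$$t-1\ \le\ \zeta+\frac{(t-m)^2}{4\zeta}-(1-m)\ \le\ \zeta m+\frac{(t-m)^2}{4\zeta}.$$

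Also, $z(v)=0$ when $v$ does not survive. Thus $U_v\ge\max\{0,z(v)-1\}$ in every outcome.

Now go through the indices. Whenever (1.1) is violated at $v$, lower the entries of $z$ on sets containing $v$ until equality holds. The result is a point $y'\in P$ that satisfies (i) and $|y'|\ge|z|-\sum_vU_v$. So the left-hand side of (ii) is at least

$$\Phi=|A|+\lambda\Big(|z|-\sum_vU_v\Big),$$

and $\mathbb E\,\Phi$ is at least the right-hand side of (ii).

*Removing the randomness.* After expanding the squares, $\Phi$ is a linear combination of polynomially many indicator variables. Each of them indicates that certain sets are marked and certain others are not. Its expectation, conditioned on any partial choice of marks, can therefore be computed exactly in polynomial time.

We fix the marks one at a time. Each time we choose an outcome of positive probability that does not lower the conditional expectation of $\Phi$. The final outcome has $\Phi\ge\mathbb E\,\Phi$. ■

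### 4.2. Repeating the step

Taking $x=y$ at every step recovers the known nibble theorem [10, 12, 15]. We include the short deduction.

**Lemma 9.** *For every $\beta\in(0,1)$ there is an $\eta_1=\eta_1(k,\beta)>0$ such that, given an $\eta_1$-flat $y\in P$, one can find in deterministic polynomial time a packing of size at least $(1-\beta)|y|$ in the support of $y$.*

*Proof.* Put $\rho=\beta/(2k+2)$ and $\eta_0=\rho^4/(4k^3)$. Define $\lambda_0=0$ and

$$\lambda_{j+1}=\rho(1-k\rho)+(1-\rho-\rho^2)\lambda_j .$$

This sequence increases to $(1-k\rho)/(1+\rho)$, which lies between $1-\beta/2$ and 1. So $\lambda_j\ge1-\beta$ for some $j$ depending only on $k$ and $\beta$.

We show by induction on $j$ that, for a $2^{-j}\eta_0$-flat $y\in P$, we can find a packing of size at least $\lambda_j|y|$ in its support. For $j=0$, take the empty packing.

Let $y$ be $2^{-j-1}\eta_0$-flat. Apply Lemma 8 with $x=y$, $\gamma=\rho^2$ and $\lambda=\lambda_j$. The point $y'$ is $2^{-j}\eta_0$-flat, so the induction hypothesis applies to it. By (i), the resulting packing can be added to $A$. By (ii), the union has at least $\lambda_{j+1}|y|$ members.

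Lemma 8 is used a constant number of times, so the running time is polynomial. ■

*Proof of Theorem 7.* Take

$$\eta=\min\Big\{\frac{\alpha^2}{16k^3},\ \frac12\,\eta_1(k,\alpha/2)\Big\}.$$

Apply Lemma 8 with $\gamma=\alpha/2$ and $\lambda=1-\alpha/2$. Then apply Lemma 9 to $y'$ with $\beta=\alpha/2$, and add the resulting packing to $A$. The union has at least $|A|+\lambda|y'|$ members. Since

$$(1-\alpha/2)(1-\rho-\alpha/2)\ge1-\rho-\alpha,$$

this is at least (4.10). ■

## 5. The approximation algorithm

We now prove Theorem 1. Fix the constants

$$\theta=\frac3{k+1},\qquad \rho=\frac1{8k},\qquad \alpha=\frac{\rho}{32},\qquad T=\Big\lceil\frac1{\eta(k,\alpha)}\Big\rceil,\qquad \delta=\alpha\,4^{-T}.$$

Let $w=w(k,\delta)$ be as in Theorem 5.

---

**Algorithm 1** Approximation algorithm for unweighted $k$-set packing

0. $E_1:=E$;
1. for $t=1,\dots,T$:
   - find a $w$-stable packing $M_t$ of the instance $E_t$ (take $M_t:=\emptyset$ if $E_t=\emptyset$);
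   - set $E_{t+1}:=E_t\setminus\bigcup_{c\in M_t}Q(c)$;
2. let $y$ be the average of the incidence vectors of $M_1,\dots,M_T$;
3. find an $x$ maximizing $|x|$ over the polytope $P$ of the original instance;
4. apply Theorem 7 to $x$, $y$ and $\rho$, obtaining a packing $M^*$;
5. output the largest of $M_1,\dots,M_T,M^*$.

---

**Correctness of Algorithm 1** Clearly $y\in P$. If a member of $M_t$ contains two indices $u,v$, then no other member of $M_t$ does, and no member of $E_{t+1}$ does. Hence $y(u,v)\le1/T$. So $y$ is flat enough for Step 4.

If $|M_t|\ge(\theta+\delta)\nu$ for some $t$, we are done. Assume therefore that

$$|M_t|<(\theta+\delta)\nu\qquad\text{for }t=1,\dots,T. \tag{5.13}$$

Fix a maximum packing $O$ of $E$. Let $\ell_t=|O\setminus E_t|$ be the number of its members deleted before the $t$-th search, so that $\ell_1=0$.

Apply Theorem 5 to the instance $E_t$ and the packing $O\cap E_t$. The sum in (3.3) counts each member of $O$ deleted in iteration $t$ at least once. Using also $|M_t|\le\nu$, we obtain

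$$3(\nu-\ell_t)+(\ell_{t+1}-\ell_t)\ \le\ (k+1)|M_t|+\delta\nu . \tag{5.14}$$

Together with (5.13), this gives $\ell_{t+1}\le4\ell_t+(k+2)\delta\nu$. By induction,

$$3\ell_t\le(k+2)(4^{t-1}-1)\,\delta\nu .$$

Substitute this in (5.14), and use $\ell_{t+1}\ge\ell_t$:

$$(k+1)|M_t|\ \ge\ 3\nu-(k+2)\,4^{t-1}\delta\nu .$$

Thus $|M_t|\ge(\theta-4^t\delta)\nu\ge(\theta-\alpha)\nu$ for every $t\le T$. It follows that $|y|\ge(\theta-\alpha)\nu$.

Finally, $|x|\ge\nu$ and $\theta\le3/4$. Theorem 7 gives

$$\begin{aligned}|M^*|&\ge\Big(\tfrac78\rho+(1-\rho-\alpha)(\theta-\alpha)\Big)\nu\\ &\ge\Big(\theta+\big(\tfrac78-\theta\big)\rho-2\alpha\Big)\nu\\ &\ge\Big(\theta+\frac{\rho}{16}\Big)\nu\ \ge\ (\theta+\delta)\nu .\end{aligned}$$

**Complexity of Algorithm 1** The numbers $T$, $w$, $\rho$ and $\alpha$ depend only on $k$. The algorithm applies Lemma 4 at most $T$ times, solves one linear program, and applies Theorem 7 once. Each of these takes deterministic polynomial time.

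This proves Theorem 1 with $\delta_k=\delta$. ■

## 6. Conclusion

The ratio $4/3$ is not the approximation threshold of maximum three-dimensional matching, and $(k+1)/3$ is not the threshold of unweighted $k$-set packing for any $k\ge3$. When local search repeatedly ends close to its worst-case bound, the packings it finds supply the flat point needed to exceed that bound.

Two questions remain. The first is whether the gain can be made substantial. It is exponentially small in $T$ here, because our bound on $\ell_t$ grows by a factor 4 per iteration. The second is whether $4/3$ can be reached for general nonnegative weights, to which Theorem 5 does not apply.
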